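# Distributed Sparse Regression under Random Partitioning: About √m Rounds Suffice and, for Large Budgets, Are Necessary

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse regression asks for $k$ of $n$ variables that maximize the explained variance of a target. When the variables are spread over $m$ machines, the known guarantees of distributed Pareto optimization lose a factor of at least $\min\{m,k\}$, although experiments with random partitions show almost no loss. We study how much loss is unavoidable under a random partition. Let $\lambda\in(0,1)$ be a lower bound on the smallest $2k$-sparse eigenvalue of the correlation matrix. For $3\le r\le\sqrt m$, we give a polynomial-time algorithm with $r$ rounds and expected approximation ratio $\Omega(\lambda r^2/m)$. For fixed $\lambda$ and $\delta$, a multi-stage version attains $(1-\delta)(1-e^{-\lambda})$, essentially the spectral guarantee of the centralized greedy algorithm, in $O(\sqrt m)$ rounds. The expected number of transmitted variables is independent of $n$, and the guarantees extend to the noise caused by a common sample of instances. Conversely, for fixed $\lambda$, $k\ge m^{3/2}$ and sufficiently large $m$ and $n$, every protocol with $r\le\sqrt m$ rounds and $o(n)$ communication has ratio at most $r^2/m$ times a polylogarithmic factor in $m$. A constant ratio then requires $\Omega(\sqrt m/\log m)$ rounds, even with unlimited local computation.**

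***Index Terms*—Subset selection, sparse regression, large-scale, noise, distributed algorithms, random partition, round complexity.**

## I. Introduction

Many learning tasks require choosing a few useful items from a large collection. Given a ground set $V$ of $n$ items, an objective $f$ and a budget $k$, the subset selection problem is

$$\arg\max_{S\subseteq V} f(S)\quad s.t.\quad |S|\le k. \tag{1}$$

A central example is sparse regression, where the items are observation variables and $f(S)$ is the fraction of the variance of a target that they explain.

For monotone objectives, the greedy algorithm [7] and the Pareto optimization algorithm POSS [17] have approximation ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio. For sparse regression, $\gamma$ is at least the smallest $2k$-sparse eigenvalue $\lambda$ of the correlation matrix [7]. This gives the spectral guarantee $1-e^{-\lambda}$.

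When $V$ is too large for one machine, it is divided among $m$ machines. In DPOSS [16] and its noise-aware successor DPONSS [15], each machine selects a subset locally and a coordinator optimizes over their union. Under multiplicative noise of level $\epsilon$ and an assumption on noisy comparisons, Qian [15] proved for DPONSS the ratio

$$\frac{1-\epsilon}{1+\epsilon}\cdot(1-e^{-\gamma})\cdot\max\left\{\frac{\alpha}{m},\frac{\gamma}{k}\right\}. \tag{2}$$

Here $\alpha\le1$ is another measure of submodularity, which can vanish even for well-conditioned regression [21]. The last factor in Eq. (2) is the loss due to distribution. The analysis allows any partition, whereas the experiments in [15] use random partitions and, for $m\le10$, retain on average at least 97.5% of the centralized value. It is thus natural to ask whether a random partition removes this factor and, if it does not, how many rounds are needed to remove it.

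For submodular objectives, a random partition does give a constant ratio without further interaction [5], [12], in contrast to adversarial partitions [4]. For regression, the known results with few rounds depend on the *largest* sparse eigenvalue, which can be of order $k$. This holds for the distributed greedy bound of Khanna et al. [10], the multi-round bound of Altschuler et al. [2], and the parallel algorithm of S. Qian and Singer [18]. Without that parameter, one can simulate the greedy algorithm in $k$ rounds, or pass a random-order streaming algorithm [8] through the machines in $m$ rounds.

In this paper, we first show that a random partition does not remove the loss. Let $m\ge8$, $\ell=\lceil4\ln(mr/\lambda)\rceil$ and $k>r\ell$. If $n$ is large compared with the communication, every $r$-round protocol has ratio

$$O\left(\frac{\lambda}{1-\lambda}\left(\frac{(r\ell)^2}{m}+\frac{(r\ell)^3}{k}\right)\right). \tag{3}$$

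For fixed $\lambda$ and a constant number of rounds, the dependence of Eq. (2) on $\min\{m,k\}$ is therefore unavoidable up to logarithmic factors.

Next, we propose an algorithm called Relay. For $3\le r\le\sqrt m$, its ratio after $r$ rounds is

$$\Omega\left(\lambda r^2/m\right). \tag{4}$$

This matches Eq. (3) within a factor $O(\ell^2)$ when $\lambda\le1/2$ and $k\ge mr\ell$. Running Relay in stages gives the ratio $(1-\delta)(1-e^{-\lambda})$ in $O(\sqrt m/\delta+1/(\lambda\delta^3))$ rounds. This number does not depend on $k$, $n$ or the largest eigenvalue.

Finally, we consider the noise that arises when all machines use one sample of the instances. We obtain Eq. (2) with its last factor replaced by $1-\delta$, and with the sparse eigenvalue of the sample in place of $\gamma$.

Our techniques have several predecessors. Relay uses accelerated variance reduction [1], [9], analyzed as a two-player game as in [23], followed by Maurey's sampling argument (see [19]). The closest algorithmic work is that of Lee et al. [11]. They let one machine at a time perform the stochastic steps and obtain a square-root round bound for smooth strongly convex problems, but they allocate additional resampled data to the machines. Shamir [20] avoids resampling for regularized least squares. We use only the given partition and remove each machine from the problem after its turn. The hard instance combines the chain construction of convex optimization [3], [13] with pointer chasing [14]. Unlike the lower bounds for first-order methods in [3], [11], ours applies to arbitrary messages. Communication lower bounds under random allocation were developed for other problems in [6].

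Section II gives the definitions. Section III proves the lower bound. Section IV presents and analyzes Relay, Section V treats noise, and Section VI concludes.

## II. Preliminaries

### A. Sparse Regression

Write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$, and let $\|\cdot\|$ be the Euclidean norm. We identify centered and normalized variables with unit vectors. For $w\in\mathbb R^V$, let $Xw=\sum_v w_vv$.

**Definition 1** (Sparse Regression)**.** *Given unit vectors $V=\{v_1,\ldots,v_n\}$ and a unit target $z$, solve Eq. (1) for*

$$f(S)=\|P_Sz\|^2=\max_{\mathrm{supp}(w)\subseteq S}\ 2\langle z,Xw\rangle-\|Xw\|^2, \tag{5}$$

*where $P_S$ is the orthogonal projection onto the span of $S$. The optimal value is denoted by* OPT.

**Definition 2** ($\lambda$-Regularity)**.** *For $0<\lambda\le1$, an instance is $\lambda$-regular if $\|Xw\|^2\ge\lambda\|w\|^2$ for every $w$ with at most $2k$ nonzero entries.*

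Fix an optimal set $O$ and its least-squares coefficients $w^*$. On a $\lambda$-regular instance, $\langle z,Xw^*\rangle=\|Xw^*\|^2=\mathrm{OPT}$ and $\|w^*\|^2\le\mathrm{OPT}/\lambda$. Lemma 1 describes the effect of losing a random part of $O$.

**Lemma 1.** *On a $\lambda$-regular instance, let $U$ contain each item independently with probability $p>0$. Let $w$ equal $w^*/p$ on $U$ and zero elsewhere. Then*

$$\mathbb E\langle z,Xw\rangle=\mathrm{OPT},\qquad \mathbb E\|w\|^2\le\frac{\mathrm{OPT}}{p\lambda},\qquad \mathbb E\|Xw\|^2\le\Big(1+\frac{1-p}{p\lambda}\Big)\mathrm{OPT}.$$

*Proof.* The entries $w_v$ are independent, with means $w_v^*$ and variances $(w_v^*)^2(1-p)/p$. Expanding the squares gives the claims. □

### B. Large-scale Sparse Regression

**Definition 3** (Protocol)**.** *Each item is placed independently on one of $m$ machines, chosen uniformly at random. All machines know $z$ and the parameters, and share random bits. In each round, they simultaneously post messages on a common board. A message consists of a bit string and some of the sender's items, each with its index and its vector. After the last round, a coordinator reads the board and outputs a set $S$ of at most $k$ indices.*

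*The cost is the number of posted bits plus $\lceil\log_2n\rceil$ for each posted item. The protocol has ratio $\varrho$ if $\mathbb E[f(S)]\ge\varrho\cdot\mathrm{OPT}$, where the expectation is over the partition and the random bits.*

Local computation uses exact real arithmetic. In this count, DPOSS, DPONSS and the distributed greedy algorithm have one round, because their second phase is the coordinator's computation. Their cost is $O(mk\log n)$.

### C. Noisy Sparse Regression

Following [15], a noisy objective $F$ has *multiplicative noise* $\epsilon$ if $(1-\epsilon)f(S)\le F(S)\le(1+\epsilon)f(S)$, and *additive noise* $\epsilon$ if $|F(S)-f(S)|\le\epsilon$. We need these inequalities only for $|S|\le k$.

## III. Theoretical Analysis of Protocols with Few Rounds

In this section, we bound the ratio of every protocol in Theorem 1. The hard instance is a chain of groups of variables that has little value unless its last group is found. Each machine holds only short pieces of the chain, and each piece is hidden among many decoys. Lemma 2 shows that a short message says little about a random entry of a long list.

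**Lemma 2.** *Let $Y$ consist of independent entries, each uniform on a finite set, some of which are arranged in disjoint lists of length $K$. The entries of one list have the same range. Let $\mathcal A$ be an event with $\Pr(\mathcal A)\ge e^{-D}$. For each list, independently choose a uniform position and a uniform value, and put*

$$\rho=\frac{\Pr(\mathcal A\mid Y\text{ has the chosen values at the chosen positions})}{\Pr(\mathcal A)}.$$

*Then $\mathbb E(1-\rho)_+\le\sqrt{D/(2K)}$.*

*Proof.* For fixed positions, $\rho$ is the density, with respect to the uniform law, of the selected entries conditioned on $\mathcal A$. Thus the mean of $(1-\rho)_+$ over the values is their total variation distance from uniform.

Shifting all positions cyclically gives $K$ disjoint selections. Relative entropy with respect to a product law is superadditive, so the relative entropies of these selections sum to at most $\ln(1/\Pr(\mathcal A))\le D$. The mean over the positions is therefore at most $D/K$. Pinsker's and Jensen's inequalities finish the proof. □

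**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\lambda<1$, $m\ge8$, $r\ge1$, $\ell=\lceil4\ln(mr/\lambda)\rceil$, $k>r\ell$, $B\ge1$ and $n\ge(B+k)m^{c\ell}$. Suppose that an $r$-round protocol has expected cost at most $B$ and ratio $\varrho$ on every instance with $n$ items whose full Gram matrix has smallest eigenvalue at least $\lambda$. Then*

$$\varrho\le\frac{\lambda}{1-\lambda}\left(\frac{112(r\ell)^2}{m}+\frac{24(r\ell)^3}{k}\right).$$

*Proof.* Put

$$N=r\ell,\qquad x=\Big\lfloor\min\Big\{\frac m8,\frac k{N+1}\Big\}\Big\rfloor\ge1,\qquad \eta^2=\frac{3\lambda N}{(1-\lambda)x},\qquad \kappa=\frac\lambda m.$$

As $1/x\le16/m+4N/k$, it suffices to prove

$$\varrho\le2\eta^2N+16\kappa. \tag{6}$$

We may assume $\eta\le1$, since otherwise Eq. (6) is trivial. Also put

$$\sigma=\frac{\kappa}{mr},\qquad L=\frac{10B}{\kappa},\qquad D=r\Big(L+\ln\frac2\sigma\Big),\qquad K=\Big\lfloor\frac{n}{4N\ell(2m)^\ell}\Big\rfloor.$$

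Each of $r,\ell,1/\kappa,1/\sigma$ is at most $e^\ell$. Hence a sufficiently large $c$ ensures $K\ge\max\{k/\kappa,D/\sigma^4\}$.

*The instance.* Take orthonormal vectors $z$, $e_1,\ldots,e_{n^3}$ and $g_1,\ldots,g_n$. Give the *nodes* $1,\ldots,N$ independent uniform labels $p_1,\ldots,p_N\in[n^3]$. The directions of the *levels* $0,\ldots,N$ are

$$a_0=\frac{\eta z-e_{p_1}}{\sqrt{1+\eta^2}},\qquad a_t=\frac{e_{p_t}-e_{p_{t+1}}}{\sqrt2}\quad(0<t<N),\qquad a_N=e_{p_N}. \tag{7}$$

Thus level $t$ involves the nodes in $\{t,t+1\}\cap[N]$. An item with direction $a$ and index $b$ is the vector $\sqrt{1-\lambda}\,a+\sqrt\lambda\,g_b$. We create $x$ *true items* at each level.

A *shape* is an interval of levels in $[N]$ with a positive multiplicity for each level, the multiplicities summing to at most $\ell$. There are at most $N2^\ell$ shapes. For each shape we create $2Km^\ell$ *decoys*. A decoy is a group of items with these multiplicities, whose directions follow Eq. (7) with its own independent labels.

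The decoys contain at most $n/2$ items, and there are at most $k\le n/2$ true items. We pad the instance to size $n$ with items of the form $g_b$, and assign all indices by a uniformly random bijection.

At most $2n$ labels are drawn, so they are distinct with probability at least $1-2/n\ge1/2$. In that case we call the instance *valid*. Its items are unit vectors, and its Gram matrix has smallest eigenvalue at least $\lambda$.

*The gap.* On a valid instance,

$$\sqrt{1+\eta^2}\,a_0+\sqrt2\sum_{0<t<N}a_t+a_N=\eta z.$$

Spread each coefficient equally over the $x$ true items of its level. The result is $\sqrt{1-\lambda}\,\eta z$ plus an orthogonal vector of squared norm $\lambda(2N+\eta^2)/x\le(1-\lambda)\eta^2$. Hence $\mathrm{OPT}\ge1/2$.

Say that the protocol *hits* if it outputs a true item of level $N$. The vector $z+\eta\sum_te_{p_t}$ is orthogonal to all other items. Without a hit, therefore, $f(S)\le1-1/(1+\eta^2N)\le\eta^2N$. Eq. (6) follows by averaging over valid instances once we show

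$$\Pr(\text{valid and hit})\le8\kappa. \tag{8}$$

Modify the protocol so that a machine stays silent if its message would cost more than $B/\kappa$, or is undefined because labels collide. An undefined output is taken to be empty. By Markov's inequality, this changes the run on a valid instance with probability at most $\kappa$. From now on we consider the modified protocol and do not condition on validity.

*Pieces and lists.* A *piece* of machine $i$ consists of its true items in a maximal interval of levels that all occur among its true items. Different pieces of one machine involve disjoint sets of nodes. A piece with more than $\ell$ items has $\ell+1$ items within $\ell+1$ consecutive levels. Such a piece exists with probability at most

$$m(N+1)\binom{(\ell+1)x}{\ell+1}m^{-\ell-1}\le m(N+1)\Big(\frac{ex}{m}\Big)^{\ell+1}\le\kappa. \tag{9}$$

The last step uses $ex/m\le1/e$, $(N+1)e^{-\ell-1}\le re^{-\ell/2}$ and $e^{-\ell/2}\le(\lambda/(mr))^2$.

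Suppose that no such piece exists. For a piece avoiding level 0, the number of decoys of its shape lying entirely on its machine is binomial with mean at least $2K$. By Chebyshev's inequality, this number is below $K$ with probability at most $2/K$. There are at most $k$ pieces. Thus, except with probability $2\kappa$, we can choose $K-1$ such decoys for every piece avoiding level 0, using only the placement of the items.

The piece and these decoys form a *list* of $K$ groups. Each group has a tuple of indices, arranged by level, and a tuple of labels. We sort the list by the index tuples. A piece containing level 0 forms a list of length one.

Now condition on the random bits of the protocol, the placement of all items, the set of index tuples in each list, and the indices and labels of all items outside the lists. The positions of the pieces in their lists remain independent and uniform. The input of machine $i$ is determined by the collection $Y_i$ of label tuples in its lists.

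Let $P$ record the position and the label tuple of every piece. Given $P$, the inputs $Y_i$ are independent, and each is uniform subject to agreeing with $P$. A posted item is specified by its index and at most two labels, so each message has at most $2^{9B/\kappa+1}\le e^L$ possible values.

*An idealized run.* For $j\le r$, let $P_i^j$ be the part of $P$ describing the pieces of machine $i$ whose first level is at most $(j-1)\ell$. Let $P_i^{r+1}$ describe all its pieces. Let $\mu_i^j$ be the uniform law on the values of $Y_i$ that agree with $P_i^j$.

For a transcript $\pi$, let $\mathcal A_i^j$ be the set of inputs on which machine $i$, when shown the earlier rounds of $\pi$, posts its messages in $\pi$ in rounds $1,\ldots,j$. The set $\mathcal A_i^0$ contains all inputs. The actual probability of $\pi$ given $P$ is $\prod_i\mu_i^{r+1}(\mathcal A_i^r)$.

In the idealized run, $P$ has its actual law, but in round $j$ each machine $i$ computes its message from a fresh input drawn from $\mu_i^j(\cdot\mid\mathcal A_i^{j-1})$. If the conditioning event has probability zero, the machine stays silent. Define

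$$q_{ij}=\frac{\mu_i^j(\mathcal A_i^j)}{\mu_i^j(\mathcal A_i^{j-1})},\qquad \rho_{ij}=\frac{\mu_i^{j+1}(\mathcal A_i^j)}{\mu_i^j(\mathcal A_i^j)}.$$

Thus $q_{ij}$ is the conditional probability of the message drawn. Whenever these ratios are positive, telescoping gives

$$\Pr\nolimits_{\rm actual}(P,\pi)=\Pr\nolimits_{\rm ideal}(P,\pi)\prod_{i,j}\rho_{ij}. \tag{10}$$

Say that machine $i$ *fails* in round $j$ if $q_{ij}<\sigma e^{-L}$ or $\rho_{ij}<1-\sigma$. We bound the idealized probability that its first failure occurs in round $j$. The first kind of failure has probability at most $\sigma$, since there are at most $e^L$ messages.

For the second kind, condition on $P_i^j$, the first $j-1$ rounds, and the $j$-th message of machine $i$. These determine $\mathcal A_i^j$, $q_{ij}$ and all earlier failures of that machine. If there was no earlier failure and $q_{ij}\ge\sigma e^{-L}$, then

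$$\mu_i^j(\mathcal A_i^j)=\prod_{h\le j}q_{ih}\prod_{h<j}\rho_{ih}\ge(\sigma e^{-L}/2)^r=e^{-D}.$$

The first $j-1$ idealized rounds use only pieces whose first level is at most $(j-2)\ell$. They therefore use only nodes up to $(j-1)\ell$. The pieces of machine $i$ outside $P_i^j$ involve only later nodes, and share no node with its other pieces. Their positions and labels are thus still independent and uniform under our conditioning. Lemma 2 and Markov's inequality show that $\rho_{ij}<1-\sigma$ has conditional probability at most $\sigma^{-1}\sqrt{D/(2K)}\le\sigma$.

Consequently, the idealized run has a failure with probability at most $2mr\sigma=2\kappa$. Without a failure, the product in Eq. (10) is at least $1-\kappa$.

A piece containing level $N$ starts after level $(r-1)\ell$, so its position is independent of the whole idealized transcript. The idealized run therefore hits with probability at most $k/K\le\kappa$. By Eq. (10), the actual run avoids a hit with probability at least $(1-\kappa)(1-3\kappa)\ge1-4\kappa$.

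Adding the earlier exceptional probabilities $\kappa$, $\kappa$ and $2\kappa$ gives Eq. (8). □

**Remark 1.** *Fix $\lambda\in(0,1)$, and let $m$ and then $n$ be sufficiently large.*

1) *For $k>\ell$, Theorem 1 with $r=1$ bounds the ratios of DPOSS, DPONSS and the distributed greedy algorithm by $O(\log^3m/\min\{m,k\})$. This holds even if all their subproblems are solved exactly and without noise.*
2) *If $k\ge m^{3/2}$, a protocol with cost $o(n)$ needs $\Omega(\sqrt m/\log m)$ rounds to attain any fixed positive ratio.*

## IV. The Relay Algorithm

In this section, we show that the quadratic dependence on $r$ in Theorem 1 can be attained. Relay computes fractional weights on the items and then samples a subset from them. It runs in $T$ epochs. At the start of epoch $t$, machines $t,\ldots,m$ post rounded weights for their items. Machine $t$ then makes many small corrections, using its own items as a sample of all remaining items. After that, its items receive no further weight. The next machine therefore again holds a fresh random sample of the remaining problem.

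For later use, we allow items of norm at most one, a target of any norm, and a budget $s\ge2$. The objective is still Eq. (5). Put $\nu=144m$. Each item $v$ gives two *atoms*, one for each sign, and the target is extended by one coordinate:

$$a=\Big(\pm\sqrt2\,v,\ \frac1{\sqrt{s-1}}\Big),\qquad \zeta=\Big(\frac z{\sqrt2},\ -\nu\sqrt{s-1}\Big). \tag{11}$$

For weights $\beta$ on the atoms, write $A\beta=\sum_a\beta_aa$, and let $X\beta$ be the corresponding signed combination of items. For $x\ge0$, let $\mathrm{rd}(x)\in\{\lfloor x\rfloor,\lceil x\rceil\}$ be an independent random rounding with mean $x$. Its variance is at most $x$.

Let $V_t$ be the set of items on machine $t$, and let $U_t=V_t\cup\cdots\cup V_m$. All weights in epoch $t$ are defined on the atoms of $U_t$ and are zero elsewhere. To *post* an integer vector means to post its nonzero entries together with their items.

---

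**Algorithm 1** Relay

**Input**: at most $n$ randomly partitioned items, a target $z$, a budget $s\ge2$
**Parameter**: the number $T$ of epochs, $1\le T<m$
**Output**: a set $S$ with $|S|\le s$
**Process**:

1. Each machine posts its item with the largest $|\langle v,z\rangle|$. Let $v^*$ be the best overall, with all ties broken by index. If there is no item or $\langle v^*,z\rangle=0$, return $\emptyset$.
2. Rescale $z$ so that $|\langle v^*,z\rangle|=\nu s^2$. Set $G=Y=0$ and $W=1$.
3. **For** $t=1,\ldots,T$, put $h=t/n$ and do the following.
   - (a) Set $\beta^{t,0}_a=\langle a,Y\rangle_+/\nu$ and $b^t=\lfloor\beta^{t,0}\rfloor$. The machines post $b^t$.
   - (b) Define $q$ by $1-(1-q)^n=1/(m-t+1)$. For each of its items, machine $t$ draws $n$ independent Bernoulli$(q)$ bits conditioned on not all being zero. The item and its atoms *fire* at step $j$ if the $j$-th bit is 1.
   - (c) **For** $j=1,\ldots,n$, machine $t$ performs:
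     - $G\leftarrow G+hAb^t$ and $W\leftarrow W+h$;
     - $u^{t,j}=\zeta-G/W$ and $\beta_a^{t,j}=\langle a,Y+tu^{t,j}\rangle_+/\nu$;
     - $D^{t,j}=q^{-1}\sum_{a\text{ fires at }j}\big(\mathrm{rd}(\beta_a^{t,j})-b_a^t\big)a$;
     - $G\leftarrow G+hD^{t,j}$.
   - (d) Machine $t$ posts the nonzero integer coefficients used in (c), with their items and step numbers. Every machine replays (c) and sets $Y\leftarrow Y+h\sum_ju^{t,j}$.
4. The machines compute $\bar\beta=W^{-1}\sum_{t=1}^T\sum_{j=1}^n(t/n)\beta^{t,j}$ on their own atoms and post $\hat\beta=\mathrm{rd}(\bar\beta)$.
5. Using shared random bits, draw $s$ atoms independently in proportion to $\hat\beta$, or none if $\hat\beta=0$. **Return** the better of their set of items and $\{v^*\}$.

---

Since $b^1=0$, Relay uses $2T+1$ rounds. Its local running time is polynomial.

### A. Theoretical Analysis

Write a vector in the extended space as $y=(y',y'')$, where $y''$ is the last coordinate. Define the Euclidean norm $\|\cdot\|_*$ by $\|y\|_*^2=\|y'\|^2+(s-1)(y'')^2$. Then $\|y\|\le\|y\|_*$, and every atom satisfies $\|a\|_*^2\le3$.

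The *history* before step $(t,j)$ consists of $V_1,\ldots,V_{t-1}$ and all earlier firings and roundings. It determines the current state, because the updates do not depend on which machine posted an entry of $b^t$. Lemma 3 shows that the corrections are unbiased and bounds their second moment.

**Lemma 3.** *Conditioned on the history before step $(t,j)$, we have $\mathbb E[D^{t,j}]=A(\beta^{t,j}-b^t)$ and*

$$\mathbb E\|D^{t,j}\|_*^2\le12mn\left(2\|\beta^{t,j}-\beta^{t,0}\|^2+2\|\beta^{t,0}\|_1+\|\beta^{t,j}\|_1\right).$$

*Proof.* Given the history before epoch $t$, each item of $U_t$ lies on machine $t$ independently with probability $1/(m-t+1)=1-(1-q)^n$. Give the other items of $U_t$ the all-zero pattern. Then the firing bits of all items of $U_t$ at all steps are independent Bernoulli$(q)$ variables. This proves the first claim. Moreover, $1/q\le mn$.

Let $d_v=\sum_a(\mathrm{rd}(\beta_a^{t,j})-b_a^t)a$, summed over the two atoms of $v$. Independence and the Cauchy–Schwarz inequality give

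$$\mathbb E\|D^{t,j}\|_*^2\le\Big(\frac1q+n\Big)\sum_v\mathbb E\|d_v\|_*^2\le12mn\sum_a\mathbb E\big(\mathrm{rd}(\beta_a^{t,j})-b_a^t\big)^2.$$

Each term of the last sum is at most $(\beta_a^{t,j}-b_a^t)^2+\beta_a^{t,j}$. The claim follows because $(\beta_a^{t,0}-b_a^t)^2\le\beta_a^{t,0}$. □

Lemma 4 is the main estimate, and it needs no eigenvalue assumption. For a set $U$ of items, define, with $0/0=0$,

$$\Phi(U)=\max_{\mathrm{supp}(w)\subseteq U}\frac{\langle z,Xw\rangle^2}{2\|Xw\|^2+\|w\|_1^2/s+288m\|w\|^2/T^2}. \tag{12}$$

**Lemma 4.** *Relay has expected cost $O(mT^2s^3\log n)$, and its output satisfies*

$$\mathbb E[f(S)]\ge\frac T{T+1}\Big(1-\frac1s\Big)^2\,\mathbb E[\Phi(U_T)].$$

*Proof.* If Relay stops in line 1, both sides vanish. Both sides scale quadratically with $z$, so we work with the rescaled target. Let $H=T(T+1)/2$, so that finally $W=H+1$. Unmarked sums run over all steps $(t,j)$ with $j\ge1$. In these sums $h=t/n$, and we omit the superscript $(t,j)$.

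*Progress of the weights.* Define the convex function

$$\Psi_t(y)=\max_{\beta\ge0}\ \langle A\beta,y\rangle-\frac\nu2\|\beta\|^2,$$

where $\beta$ ranges over weights on the atoms of $U_t$. Let $Y_t$ be the value of $Y$ after epoch $t$. The maximizers at $Y_{t-1}$ and $Y_{t-1}+tu^{t,j}$ are $\beta^{t,0}$ and $\beta^{t,j}$, respectively. Strong concavity in $\beta$ gives

$$\Psi_t(Y_{t-1}+tu^{t,j})\le\Psi_t(Y_{t-1})+t\langle A\beta^{t,j},u^{t,j}\rangle-\frac\nu2\|\beta^{t,j}-\beta^{t,0}\|^2.$$

The average over $j$ of the arguments on the left is $Y_t$. Removing a machine only shrinks the set of feasible weights, so $\Psi_{t+1}\le\Psi_t$ pointwise. Averaging over $j$ and summing over $t$ thus yields

$$\sum h\langle A\beta,u\rangle\ge\Psi_T(Y_T)+\frac\nu{2n}\sum\|\beta-\beta^{t,0}\|^2. \tag{13}$$

*Progress of the estimate.* Consider the potential

$$\Gamma=\min_y\Big\{\langle G,y\rangle+\frac W2\|y-\zeta\|^2\Big\}=\langle G,\zeta\rangle-\frac{\|G\|^2}{2W},$$

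which is initially zero. After the first update in a step, the minimizer is $u$. That update therefore increases $\Gamma$ by at least $h\langle Ab^t,u\rangle+(h/2)\|u-\zeta\|^2$. The second update changes $\Gamma$ by exactly $h\langle D,u\rangle-h^2\|D\|^2/(2W)$.

From the start of epoch $t$ onward, $W\ge1+t(t-1)/2\ge t^2/3$, so $h^2/W\le3/n^2$. By Lemma 3, the final potential satisfies

$$\mathbb E[\Gamma]\ge\mathbb E\sum\Big(h\langle A\beta,u\rangle+\frac h2\|u-\zeta\|^2-\frac3{2n^2}\|D\|_*^2\Big). \tag{14}$$

*From the estimate to the true weights.* For $\beta\ge0$, let

$$M(\beta)=2\langle z,X\beta\rangle-\|X\beta\|^2-\|\beta\|_1^2/s.$$

With $Q(y)=\frac12\|y'\|^2+\frac{s-1}s(y'')^2$, Eq. (11) gives

$$M(\beta)-2\nu\|\beta\|_1=2\langle\zeta,A\beta\rangle-Q(A\beta).$$

Young's inequality, applied separately to the two parts of the vectors, gives $Q(y-\xi)\le\|y\|^2+\|\xi\|_*^2$ for all $y$ and $\xi$.

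At the end of the run, put $\xi=G-WA\bar\beta=\sum h\big(D-A(\beta-b^t)\big)$. By Lemma 3 this is a sum of martingale differences. Hence $\mathbb E[\xi]=0$ and $\mathbb E\|\xi\|_*^2\le\mathbb E\sum h^2\|D\|_*^2$. It follows that

$$\frac W2\,\mathbb E\big[M(\bar\beta)-2\nu\|\bar\beta\|_1\big]\ge\mathbb E[\Gamma]-\frac3{2n^2}\mathb{E}\sum\|D\|_*^2. \tag{15}$$

Let $\Lambda_t=n^{-1}\sum_{j\ge1}\|\beta^{t,j}\|_1$ and $\Lambda_0=0$. Convexity of the positive part and $U_t\subseteq U_{t-1}$ give

$$\|\beta^{t,0}\|_1\le\Lambda_{t-1},\qquad \sum_t\Lambda_t\le\sum_tt\Lambda_t=W\|\bar\beta\|_1. \tag{16}$$

By Lemma 3 and $\nu=144m$, the error terms in Eqs. (14) and (15) total at most

$$\frac\nu{2n}\mathbb E\sum\|\beta-\beta^{t,0}\|^2+108mW\,\mathbb E\|\bar\beta\|_1.$$

The first term is cancelled by the last term of Eq. (13).

For every $w\ge0$ on the atoms of $U_T$, Jensen's inequality and completing the square give

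$$\begin{aligned}\Psi_T(Y_T)+\sum\frac h2\|u-\zeta\|^2&\ge\langle Aw,Y_T\rangle-\frac\nu2\|w\|^2+\frac H2\Big\|\frac{Y_T}H-\zeta\Big\|^2\\&\ge H\langle Aw,\zeta\rangle-\frac H2\|Aw\|^2-\frac\nu2\|w\|^2.\end{aligned}$$

This holds for every outcome, so $w$ may depend on the run. Combining it with Eqs. (13)–(15), we obtain

$$\mathbb E[M(\bar\beta)]\ge72m\,\mathbb E\|\bar\beta\|_1+\frac H{H+1}\,\mathbb E\max_w\Big\{2\langle\zeta,Aw\rangle-\|Aw\|^2-\frac\nu H\|w\|^2\Big\}. \tag{17}$$

*Sampling the subset.* The rounding in line 4 lowers the expectation of $M$ by at most $2\|\bar\beta\|_1$, which the first term on the right of Eq. (17) covers. In line 5, let $y$ be the sum of the sampled signed items multiplied by $\|\hat\beta\|_1/s$. Given $\hat\beta$,

$$\mathbb E[y]=X\hat\beta,\qquad \mathbb E\|y\|^2\le\|X\hat\beta\|^2+\|\hat\beta\|_1^2/s.$$

By Eq. (5), $\mathbb E[f(S)]\ge\mathbb E[M(\hat\beta)]$. Thus $\mathbb E[f(S)]$ is at least the last term of Eq. (17).

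Represent a signed vector $w$ on $U_T$ by placing $|w_v|$ on the atom of the matching sign. The expression in braces in Eq. (17) is then at least

$$2\langle z,Xw\rangle-2\nu\|w\|_1-2\|Xw\|^2-\frac{\|w\|_1^2}{s-1}-\frac{288m}{T^2}\|w\|^2.$$

We have $2\nu\|w\|_1\le\|w\|_1^2/s^2+\nu^2s^2$, and $f(S)\ge f(\{v^*\})\ge\nu^2s^4$. Put $\chi=s/(s-1)+1/s$. Optimizing over $w$ and its scale gives

$$\Big(1+\frac1{s^2}\Big)\mathbb E[f(S)]\ge\frac H{H+1}\cdot\frac{\mathbb E[\Phi(U_T)]}{\chi}.$$

The claimed bound follows from $H\ge T$ and $(1+s^{-2})\chi\le(1-1/s)^{-2}$.

*Communication.* Taking $w=0$ in Eq. (17) gives $\mathbb E[M(\bar\beta)]\ge0$. Since $M(\beta)\le2\nu s^2\|\beta\|_1-\|\beta\|_1^2/s$, Jensen's inequality yields $\mathbb E\|\bar\beta\|_1\le2\nu s^3$.

As $t<m$, we have $nq\le\ln2$ in every epoch. By Eq. (16), the absolute values of all posted integer coefficients have expected sum $O(W\,\mathbb E\|\bar\beta\|_1)=O(mT^2s^3)$. A nonzero coefficient costs $O(\log n)$ plus its absolute value, and line 1 posts at most $m$ items. □

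Theorem 2 gives the trade-off between rounds and approximation.

**Theorem 2.** *Let $m,k\ge2$ and $1\le T\le\sqrt m$. On every $\lambda$-regular instance, Relay with $s=k$ uses $2T+1$ rounds, has expected cost $O(mT^2k^3\log n)$, and finds a set $S$ with $|S|\le k$ and*

$$\mathbb E[f(S)]\ge\frac{\lambda T^2}{3104\,m}\cdot\mathrm{OPT}.$$

*Proof.* The set $U_T$ contains each item independently with probability $p=1-(T-1)/m\ge3/4$. Use the vector $w$ of Lemma 1 in Eq. (12). Since $\|w\|_1^2\le k\|w\|^2$, the expected denominator is at most

$$\Big(2+\frac2{3\lambda}+\frac4{3\lambda}+\frac{384m}{\lambda T^2}\Big)\mathrm{OPT}\le\frac{388m}{\lambda T^2}\,\mathrm{OPT}.$$

The Cauchy–Schwarz inequality gives $\mathbb E[\Phi(U_T)]\ge\lambda T^2\,\mathrm{OPT}/(388m)$. The factor in Lemma 4 is at least $1/8$. □

### B. Recovering the Centralized Guarantee

To remove the constant loss in Theorem 2, we spend the budget in small portions and project out the selected items after each portion.

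**Theorem 3.** *Let $0<\delta<1$. For all $m$ and $k$, there is a polynomial-time protocol that, on every $\lambda$-regular instance, finds a set $S$ with $|S|\le k$ and*

$$\mathbb E[f(S)]\ge(1-\delta)(1-e^{-\lambda})\cdot\mathrm{OPT}.$$

*It uses $O(\sqrt m/\delta+1/(\lambda\delta^3))$ rounds and has expected cost $\mathrm{poly}(m,k,1/\lambda,1/\delta)\log n$. Its running time is also polynomial in $1/\lambda$ and $1/\delta$.*

*Proof.* Put $J=\lceil300/\delta\rceil$. If $k<2J^2$, simulate the greedy algorithm in $k$ rounds, with each machine posting its best item in each round. This has ratio at least $1-e^{-\lambda}$ on $\lambda$-regular instances [7].

Otherwise let $s=\lfloor k/J\rfloor\ge2J$, so that $k/s\le J+1$. Let $m'$ be the smallest multiple of $m$ that is at least $16J^4/\lambda^2$. Each machine places its items independently and uniformly on $m'/m$ virtual machines, which gives a random partition into $m'$ parts. Put $T=\lceil\sqrt{m'}\rceil\ge J$, and note that $JT/m'\le\lambda/(2J)$.

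Start with $S_0=\emptyset$. In stage $i=1,\ldots,J$, discard the first $(i-1)T$ virtual machines. Project $z$ and the remaining items onto the orthogonal complement of the span of $S_{i-1}$. Run Relay on the projected instance with budget $s$ and $T$ epochs, and add its output to $S_{i-1}$ to obtain $S_i$. The objective of the projected instance is the marginal gain over $S_{i-1}$. The selected items are on the board, so every machine can compute the projections.

The set $S_{i-1}$ depends on the partition only through the contents of the discarded machines. Given those contents and the earlier random bits, the remaining items are still randomly partitioned. Hence Lemma 4 applies conditionally in each stage.

Let $O'$ consist of the items of $O$ outside the first $JT$ virtual machines. It is contained in the set $U_T$ of every stage. Put $\Delta=f(S_{i-1}\cup O')-f(S_{i-1})$, and let $w$ be the least-squares coefficient vector of the projected target on the projected items of $O'\setminus S_{i-1}$. In the projected instance, $\langle z,Xw\rangle=\|Xw\|^2=\Delta$.

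The vector $Xw$ is a combination of at most $2k$ original items, whose coefficients on $O'\setminus S_{i-1}$ are $w$. Regularity therefore gives $\|w\|^2\le\Delta/\lambda$. By Eq. (12),

$$\Phi(U_T)\ge\frac{\lambda\Delta}{k/s+290}\ge\frac{\lambda\,(f(O')-f(S_{i-1}))}{J+291}.$$

The factor in Lemma 4 is at least $(1-1/J)^2$. Thus

$$\mathbb E[f(S_i)-f(S_{i-1})]\ge\theta\,\mathbb E[f(O')-f(S_{i-1})],\qquad \theta=\frac{\lambda(1-1/J)^2}{J+291}.$$

Since $J\theta\ge\lambda(1-293/J)$, iteration and the concavity of $1-e^{-x}$ yield

$$\mathbb E[f(S_J)]\ge(1-e^{-J\theta})\,\mathbb E[f(O')]\ge(1-293/J)(1-e^{-\lambda})\,\mathbb E[f(O')].$$

Lemma 1 with $p=1-JT/m'$ and Eq. (5) give $\mathbb E[f(O')]\ge(1-1/J)\mathrm{OPT}$, which proves the ratio. The number of rounds is $J(2T+1)$, and the cost follows from Lemma 4. □

Comparing these results with Theorem 1 leads to the following observations.

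**Remark 2.** *Consider $\lambda$-regular instances and protocols with expected cost $o(n)$, as $n$ grows with the other parameters fixed.*

1) *If $\lambda\le1/2$, $3\le r\le\sqrt m$ and $k\ge mr\ell$, the best ratio in $r$ rounds lies between $\Omega(\lambda r^2/m)$ and $O(\lambda r^2\ell^2/m)$.*
2) *For fixed $\lambda,\delta\in(0,1)$, large $m$ and $k\ge m^{3/2}$, the number of rounds needed for the ratio $(1-\delta)(1-e^{-\lambda})$ lies between $\Omega(\sqrt m/\log m)$ and $O(\sqrt m)$.*

## V. Theoretical Analysis under Noise

In the experiments of [15], noise arises because the objective is estimated from a sample of instances. We let all machines use the same sample throughout the run, chosen independently of the partition. The noisy objective $F$ is then itself a regression objective, so its error does not accumulate over the $k$ selections.

**Theorem 4.** *Suppose that the normalized sample is $\lambda$-regular, and run the protocol of Theorem 3 on it. If $F$ has multiplicative noise $\epsilon<1$, then*

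$$\mathbb E[f(S)]\ge\frac{1-\epsilon}{1+\epsilon}\,(1-\delta)(1-e^{-\lambda})\cdot\mathrm{OPT}.$$

*If $F$ has additive noise $\epsilon$, then $\mathbb E[f(S)]\ge(1-\delta)(1-e^{-\lambda})\cdot\mathrm{OPT}-2\epsilon$.*

*Proof.* Theorem 3 gives $\mathbb E[F(S)]\ge(1-\delta)(1-e^{-\lambda})F(O)$. Apply the noise inequalities once to $S$ and once to $O$. □

**Remark 3.** *Let $0<\epsilon<1$, and let the instances be independent draws from a centered Gaussian distribution whose population problem is $\lambda$-regular. By Gaussian covariance concentration [22] and a union bound, $O(k\log n/\epsilon^2)$ instances suffice for the following to hold with probability at least $1-1/n$. The second moment of every combination of $z$ and $2k$ variables is preserved within a factor $1\pm\epsilon/4$.*

*Each ratio $(1-F(S))/(1-f(S))$ with $|S|\le k$ and $f(S)<1$ then lies in $[1-\epsilon,1+\epsilon]$, and $F(S)=1$ if $f(S)=1$. Hence the sample has additive noise $\epsilon$. It is also $(1-\epsilon)\lambda$-regular, so Theorem 4 applies.*

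## VI. Conclusion

We have studied the loss caused by distributing sparse regression over $m$ machines at random. For a fixed sparse eigenvalue bound below one, large budgets and sublinear communication, the best ratio in $r\le\sqrt m$ rounds is $r^2/m$ up to logarithmic factors. Thus a random partition alone does not justify the single merging step of DPOSS and DPONSS in the worst case. In contrast, $O(\sqrt m)$ rounds recover the centralized spectral guarantee up to any fixed accuracy.

The results have several limits. The bounds differ by logarithmic factors, and we do not claim that Relay is optimal for budgets below $mr\ell$. Relay reads the data vectors rather than only objective values, and Theorem 4 does not cover noise that is adversarial or redrawn at every evaluation. Its constants are not optimized, and we report no experiments. Finally, our guarantees use $\lambda$, which can be smaller than $\gamma$. Whether $O(\sqrt m)$ rounds suffice for regression under a bound on $\gamma$ alone remains open.
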